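# FORECASTS THAT CHOOSE FROM MENUS: TRUTHFULNESS VS. DELEGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster with a stake in a decision may be honest because the score deters lying, or because lying gains nothing. For affine protocols with convex requests and convex costs, a recent theorem shows that only the second explanation is possible. We determine when this conclusion holds for arbitrary protocols. For smooth, possibly nonconvex costs under which each plan is the favorite of one type, we give a necessary and sufficient condition: the type-gradients of equally costly plans must be convexly independent. Under this condition, every truthful protocol gives each type its best plan from one fixed menu, whatever the score weight. The condition holds for quadratic and Gaussian newsvendor costs but fails for some strongly convex costs. For expected losses on arbitrary plan sets, a truthful protocol reduces to a fixed menu exactly when it executes no dominated plan. With domination margin $\gamma$ and squared-error weight $\alpha$, the largest operational gain that the score can deter has order $\sqrt{\alpha\gamma}\log(\alpha/\gamma)$, and this order is sharp.

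## 1 INTRODUCTION

When a forecast determines which plans are available, a principal has two instruments for securing an honest report. It can penalize inaccuracy, or it can arrange the plans so that no false report is useful. Our question is whether the first instrument can implement anything that the second cannot.

Anonymous (2026, Theorem 5.2) answers this for plans $y=Cq+Ew+\mathsf c$, where $q$ is the report and the request $w$ lies in a compact convex set. If the operational cost is convex, the score regret is strictly convex, and both are differentiable, then truth is optimal exactly when it already attains the lowest operational cost available through any report. That property is called Condition (T). The proof uses joint convexity in the report and request. It therefore does not cover nonlinear protocols, discrete requests, or downstream responses that make the cost nonconvex, and the paper lists the last of these as a limitation.

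**Running example.** Let the plan cost be $(y-p)^2/2$ and the score cost $\alpha(q-p)^2/2$, where $p$ is mean demand. The order is 100, except that a report of exactly 100 also permits a request for 110. Every type is truthful if and only if $\alpha\ge1$, and (T) fails. The failure is harmless, however. Nobody orders 110, and removing that option restores (T). A substantive failure would use the score to keep one type from a plan that another type receives. We show that no protocol can do this under quadratic costs, for any number of items, when mean demand is unrestricted. With two items and cost $t^2+t^6$ in each order error $t$, some protocol can.

**Contributions.** First, we remove affinity of the protocol and convexity of the requests, cost, and score. Within a class of smooth costs, we identify exactly those for which truthfulness of all types forces (T) on the executed plans (Theorem 4.1). Second, for these costs we extend the weight-free first-order certificate to nonlinear protocols with arbitrary compact request sets (Corollary 4.4). Third, for expected losses we give an exact criterion for each individual protocol, with no structure on the plan set, and a sharp stability bound (Theorem 5.1 and Proposition 5.2).

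## 2 RELATED WORK

**Self-interested forecasters.** Boutilier (2012) characterizes compensation that restores truthfulness when an expert cares about the decision. We use the fixed-score model and Condition (T) of Anonymous (2026). Lovén & Tarkoma (2026) add a type-independent payoff from the report and observe that truthfulness at all weights makes it constant across truthful reports. Cowgill (2026) shows that a truthful forecast-only mechanism must ignore the forecast when two different private stakes are possible at every belief. Here the forecast itself determines the operational preference, so responsive truthful rules exist, and we characterize them from truthfulness at a single weight.

**Local and global incentives.** Carroll (2012) and Kumar et al. (2021) study when local incentive constraints imply global ones. The closest results are those of Kartik & Kleiner (2026). Subject to conditions on indifference, convex choice characterizes this implication on line segments, and connected choice characterizes it for mechanisms with finite range. These results assume that nearby misreports gain nothing. A score permits gains of smaller order than the misreport, so no second-order incentive condition is available to us. Theorem 4.1 starts from this weaker premise and allows arbitrary range.

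**Delegation and value functions.** Choice from a fixed menu is delegation (Holmström, 1984; Kleiner, 2026). In one dimension our conclusion is close to the description of incentive-compatible rules by Melumad & Shibano (1991). For quadratic costs and scores, Proposition 4.2 amounts to the known representation of semiconcave eikonal solutions as distance functions (Cannarsa & Sinestrari, 2004). Our general proof uses the envelope argument (Milgrom & Segal, 2002), an infinitesimal form of the monotonic transformations of Maskin (1999), and approximate selections in the manner of Cellina (1969). Our independence condition resembles the one that Crémer & McLean (1988) impose on beliefs.

## 3 SETTING: PROTOCOLS, SCORES, AND EXECUTED PLANS

### 3.1 Truthful rules

Types and reports lie in a set $\mathcal P$. A *protocol* assigns a nonempty set $\mathcal Y(q)$ of reachable plans to each report, and the request selects from this set. We impose no regularity on $\mathcal Y$. Type $p$ minimizes

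$$\alpha D(p,q)+V(y;p)\qquad\text{over } q\in\mathcal P,\ y\in\mathcal Y(q). \tag{1}$$

Here $\alpha>0$, $V$ is the operational cost, and the score regret $D\ge0$ vanishes exactly when $q=p$. If costs depend on a deterministic downstream response to the plan, such as rounding or a capacity projection, we absorb that response into $\mathcal Y$.

A *rule* $y(\cdot)$ assigns a plan to each type. It is *truthful* for the protocol if $y(p)\in\mathcal Y(p)$ and $(p,y(p))$ minimizes (1) for every $p$. A protocol is truthful if it has such a rule. The value and the envy of a rule are

$$u(p)=V(y(p);p),\qquad \operatorname{env}(p,q)=u(p)-V(y(q);p).$$

Every truthful rule satisfies

$$\operatorname{env}(p,q)\le\alpha D(p,q). \tag{2}$$

Plans in the range of the rule are *executed*, and other reachable plans are *idle*. Condition (T), imposed at all types, says that $y(p)$ minimizes $V(\cdot;p)$ over all reachable plans. Its restriction to executed plans is

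$$\operatorname{env}(p,q)\le0\qquad\text{for all }p,q. \tag{T°}$$

Under (T°), the protocol satisfies (T) once its idle plans are deleted. The same rule is also truthful, for every score and weight, when all executed plans are offered as one report-independent menu.

### 3.2 Scores and costs

A score is *flat* if, for each $q$, $D(p,q)+D(q,p)=o(|p-q|)$ as $p\to q$. This holds whenever $D$ is jointly differentiable on an open domain. It also holds for the Bregman divergence of any differentiable strictly convex $G$, because the sum equals $(\nabla G(p)-\nabla G(q))\cdot(p-q)$.

A rule is *first-order truthful* if, for each $q$, the positive parts of $\operatorname{env}(p,q)$ and $\operatorname{env}(q,p)$ are $o(|p-q|)$ as $p\to q$. By (2), a truthful rule under a flat score has this property. So does every rule that is locally incentive compatible in the sense of Carroll (2012).

**Assumption 3.1** (Smooth costs with full range). The set $\mathcal P\subseteq\mathbb R^d$ is open, plans lie in $\mathbb R^d$, and $V$ has a locally Lipschitz gradient in $(y,p)$. As $|y|\to\infty$, $V(y;p)\to\infty$ uniformly on compact sets of types. Each $V(\cdot;p)$ has exactly one stationary point $b(p)$, and $b:\mathcal P\to\mathbb R^d$ is a bijection.

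Thus $b(p)$ is the unique preferred plan. The map $b$ is continuous by the maximum theorem, and is a homeomorphism by invariance of domain. Neither $V(\cdot;p)$ nor its sublevel sets need be convex.

## 4 A CHARACTERIZATION FOR ARBITRARY PROTOCOLS

Assumption 3.1 holds throughout this section. Consider the independence condition

$$\nabla_pV(y;p)\notin\operatorname{conv}\{\nabla_pV(y';p):\ y'\ne y,\ V(y';p)=V(y;p)\}\qquad\text{for all }y,p. \tag{I}$$

It says that no mixture of other equally costly plans reproduces a plan's sensitivity to the type.

### 4.1 Smooth costs: an exact condition

**Theorem 4.1** (Truthfulness under arbitrary protocols). *The following are equivalent.*

- *(a) Condition (I) holds.*
- *(b) Every first-order truthful rule satisfies (T°).*
- *(c) For every protocol, flat score, and weight, every truthful rule satisfies (T°).*
- *(d) For $D(p,q)=|p-q|^2/2$, every single-valued protocol that is truthful at some weight is truthful at all weights.*

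Under (I), the best exactly truthful protocol is therefore no better than the best fixed menu, for any principal objective defined on rules. The main step is the following representation, proved in Appendix A.

**Proposition 4.2** (Menu representation of the value). *Assume (I), and let $y(\cdot)$ be first-order truthful. Then $u$ is locally Lipschitz, the set $Z=\{b(p):y(p)=b(p)\}$ is nonempty and closed, and*

$$u(p)=\min_{z\in Z}V(z;p)\qquad\text{for every }p. \tag{3}$$

*Proof of Theorem 4.1.* (a)⇒(b). Fix $q$ and put $\xi(q)=\nabla_pV(y(q);q)$. First-order truthfulness gives

$$u(p)\le u(q)+\xi(q)\cdot(p-q)+o(|p-q|). \tag{4}$$

Let $Z_q$ be the compact set of minimizers in (3) at $q$. Given a direction $v$ and small $t>0$, choose $z_t\in Z_{q+tv}$. Then

$$u(q+tv)-u(q)\ge V(z_t;q+tv)-V(z_t;q).$$

The points $z_t$ are bounded, and any limit point $z$ as $t\downarrow0$ lies in $Z_q$. Dividing by $t$ and using (4) gives $v\cdot\nabla_pV(z;q)\le v\cdot\xi(q)$. Since $v$ is arbitrary, separation places $\xi(q)$ in $\operatorname{conv}\{\nabla_pV(z;q):z\in Z_q\}$. For type $q$, every plan in $Z_q$ costs the same as $y(q)$, so (I) forces $y(q)\in Z_q$. Now (3) gives $u(p)\le V(y(q);p)$ for all $p$.

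(b)⇒(c) follows from (2). For (c)⇒(d), note that a truthful single-valued protocol has no idle plans, so (T°) is (T).

(d)⇒(a). Suppose (I) fails at type $x$. Then there are distinct plans $y_0,\dots,y_k$ with common cost $r$ at $x$, and convex weights $\lambda_i$, such that $\nabla_pV(y_0;x)=\sum_{i\ge1}\lambda_i\nabla_pV(y_i;x)$. Define

$$M=\{y:\ V(y;x)\ge r,\ \ |y-y_0|\ge\min_{i\ge1}|y_i-y_0|\}.$$

This set is closed, has bounded complement, and contains $y_1,\dots,y_k$ but not $y_0$. Assign $y_0$ to report $x$. Assign to every other report $q$ a minimizer of $V(\cdot;q)$ on $M$. The resulting value is $u(p)=\min_MV(\cdot;p)$ for every $p$, including $x$.

Only report $x$ can yield an operational gain, and only to types with $b(p)\notin M$. Those types lie in a compact set. Their gain is at most

$$\sum_{i\ge1}\lambda_iV(y_i;p)-V(y_0;p).$$

This function and its locally Lipschitz gradient vanish at $x$, so it is at most $C|p-x|^2$ on that compact set, for some $C>0$. The protocol is thus truthful for $\alpha\ge2C$.

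Since $y_0$ ties with another plan at $x$, we have $b^{-1}(y_0)\ne x$. Type $b^{-1}(y_0)$ receives a plan in $M$ and strictly prefers $y_0$. It misreports when $\alpha$ is small, so (d) fails. □

**Remark 4.3** (Failure on open sets of types). Suppose that $\nabla_pV(y_0;x)$ is interior to the convex hull of the gradients of $y_1,\dots,y_k$. For small $\rho>0$, we then have $\min_{i\ge1}V(y_i;p)<V(y_0;p)$ whenever $0<|p-x|\le2\rho$. Choose $y'$ near $y_0$ with $V(y';x)<r$, preserving this inequality for $\rho\le|p-x|\le2\rho$. Offer $M$ at every report, and add $y'$ at reports within $\rho$ of $x$. A useful lie now has length at least $\rho$ and involves types and reports in compact sets. Any continuous regret deters it at a large enough weight. All types near $x$ execute $y'$, and all types near $b^{-1}(y')$ envy them.

### 4.2 Nonlinear protocols: a weight-free certificate

Let plans be $\Pi(q,w)$, with $w$ in a compact metric space $\mathcal W$. Suppose that $\Pi$ and its report Jacobian $J_q\Pi$ are jointly continuous. Fix requests $w(p)$ and put $y(p)=\Pi(p,w(p))$.

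**Corollary 4.4** (Nonconvex truthfulness certificate). *Assume (I), and fix a flat score and a weight. Consider the statements: (i) the rule is truthful; (ii) Condition (T) holds; (iii) for every $p$,*

$$J_q\Pi(p,w(p))^\top\nabla_yV(y(p);p)=0,\qquad w(p)\in\arg\min_{w\in\mathcal W}V(\Pi(p,w);p). \tag{5}$$

*Then (ii)⇒(i)⇒(iii)⇒(T°). If no plan is idle, the three statements are equivalent. If some plan is idle, (ii) fails.*

*Proof.* Under (ii), truth minimizes both terms of (1). Under (i), varying the request gives the second condition in (5), and varying the report gives the first by flatness.

Assume (iii), and take $p,q$ in a closed ball contained in $\mathcal P$. Request optimality gives

$$\operatorname{env}(p,q)\le V(\Pi(p,w(q));p)-V(\Pi(q,w(q));p).$$

The gradient of $x\mapsto V(\Pi(x,w);p)$ is uniformly continuous in $(x,p,w)$ on compact sets and vanishes at $(q,q,w(q))$. The right side is therefore $o(|p-q|)$ uniformly on the ball, and Theorem 4.1(b) gives (T°). Without idle plans, (T°) is (T). Finally, under (T), any reachable plan $y$ is executed by type $b^{-1}(y)$. □

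For affine $\Pi$, convex $\mathcal W$, and convex $V(\cdot;p)$, the conditions (5) reduce to the certificate of Anonymous (2026, equation (11)).

### 4.3 Cost families

**Proposition 4.5** (Checking independence).

- *(a) Condition (I) holds if $V=\varphi(y)-y\cdot s(p)+\psi(p)$, where $\varphi$ is strictly convex and $s$ has an invertible Jacobian.*
- *(b) Let $V=\sum_jc_j(y_j-p_j)$ with each $c_j$ strictly convex. Condition (I) holds if every $g_j=c_j\circ(c_j')^{-1}$ is strictly convex. For $d\ge2$ identical items, this is also necessary.*
- *(c) Assumption 3.1 and Condition (I) are preserved by $C^2$ diffeomorphisms of the plan space.*

*Proof.* In (a), a convex relation among type-gradients is the same relation among plans. A level set of a strictly convex function admits no nontrivial such relation. In (b), the same argument applies in the coordinates $\zeta_j=c_j'(y_j-p_j)$, where $\nabla_pV=-\zeta$ and $V=\sum_jg_j(\zeta_j)$.

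For necessity, consider $g(a)+g(a')-2g((a+a')/2)$ on the connected set $a<a'$. It is positive when $a'=-a$, because $0$ uniquely minimizes $g$. If $g$ is not strictly convex, the expression vanishes at some pair. The points $(a,a',0,\dots)$ and $(a',a,0,\dots)$ then have the same cost as their midpoint, violating (I).

Part (c) is a smooth relabeling of plans. □

Part (a) includes all positive definite quadratic costs centered at $p+\Delta$, and part (c) supplies nonconvex examples. In (b), if $c''>0$, the condition says that $c'/c''$ is strictly increasing. Four item costs illustrate it.

- For the newsvendor cost $c(t)=\mathbb E[(1-\tau)(t-N)_++\tau(N-t)_+]$, with $N$ standard normal and $0<\tau<1$, we have $(c'/c'')'=c/c''>0$. Condition (I) holds.
- For $c(t)=t^2/2+.05t^4$, used by Anonymous (2026), we have $(c'')^2-c'c'''=1+.12t^4>0$. Condition (I) holds.
- For $c(t)=t^4$, $g(\zeta)$ is proportional to $|\zeta|^{4/3}$. Condition (I) holds, although with two items this cost lacks convex choice (Kartik & Kleiner, 2026).
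- For $c(t)=t^2+t^6$, we have $(c'')^2-c'c'''=4-120t^4+180t^8$, which is negative at $t^4=1/3$. With two or more items, (I) fails despite strong convexity.

## 5 DOMINATED PLANS AND THE ROLE OF THE SCORE

We now drop Assumption 3.1. Let $\mathcal P$ be a bounded convex subset of a normed space, and let plans range over any set. Suppose that each $V(y;\cdot)$ is affine, up to an additive function of $p$ common to all plans. This covers expected losses under a forecast distribution, including losses from randomized plans. Assume that the score is uniformly flat:

$$\omega(h):=\sup_{\|p-q\|\le h}D(p,q)=o(h)\qquad\text{as }h\downarrow0.$$

The *domination margin* of a rule is

$$\gamma^\star=\sup_{q\in\mathcal P}\ \inf_{\tau\in\mathcal P}\ \sup_{p\in\mathcal P}\ [V(y(q);\tau)-V(y(p);\tau)]\ \ge0. \tag{6}$$

It is zero if each executed plan is the best executed plan for some type, which need not be a type that receives it. When $\mathcal P$ is compact and finite-dimensional, the minimax theorem gives another reading, as in Pearce (1984). The margin is the supremum of the amounts by which a lottery over executed plans beats a single executed plan at every type.

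**Theorem 5.1** (Exact criterion and stability). *A truthful rule satisfies (T°) if and only if $\gamma^\star=0$. Moreover, suppose $D(p,q)\le\|p-q\|^2/2$ and $\gamma^\star\le\gamma$, where $\gamma>0$. Then, with $\ell=\|p-q\|>0$,*

$$\operatorname{env}(p,q)\le\sqrt{2\alpha\gamma}\;\ell\left(1+\left\lceil\log_2\!\Big(\ell\sqrt{\alpha/(8\gamma)}\Big)\right\rceil_+\right). \tag{7}$$

**Proposition 5.2** (The order is sharp). *Let $\mathcal P=\{p\in\mathbb R^2_+:p_1+p_2\le1\}$ and $D(p,q)=|p-q|^2/2$. For every $0<\gamma<\alpha/10$, some expected-loss cost and truthful rule have $\gamma^\star\le\gamma$ and*

$$\sup_{p,q}\operatorname{env}(p,q)\ge\sqrt{\alpha\gamma/10}\,\ln\frac{\alpha}{10\gamma}.$$

A principal can therefore go beyond delegation only by executing dominated plans. The proofs are in Appendix B. They shrink a segment of types toward a type that favors the plan assigned to its midpoint. This transfers a failure of concavity of $u$ to a small scale, where the score has little force.

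**Limitations.** Our results require truthfulness at all types. The affine theorem of Anonymous (2026) holds type by type and is not a special case of ours. A single-type extension is false: with cost $(y-p)^2/2$, regret $(q-p)^2/2$, and plan $1-q^2$, type $0$ is truthful exactly when $\alpha\ge2$.

Surjectivity of $b$ cannot be dropped from Theorem 4.1. Take the analogous quadratic cost and regret on a disc of types within $\{|p|>1\}\subset\mathbb R^2$, and let $y(q)=-q/|q|$. If $\theta$ is the angle between $p$ and $q$, then $\operatorname{env}(p,q)=|p|(1-\cos\theta)\le D(p,q)$. The protocol is truthful at $\alpha=1$ and violates (T°).

Finally, we do not study protocols that deliberately induce distorted reports.

## 6 CONCLUSION

The link between honest reporting and the absence of operational gain does not depend on affine protocols or convex optimization. For smooth costs with full range, it holds on executed plans for every protocol precisely under Condition (I). For expected losses, it holds for a given truthful protocol precisely when the domination margin is zero. In both cases, designing a truthful protocol reduces to choosing a menu. An exact condition for general smooth costs with more type coordinates than plan coordinates remains open.

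## A MENU REPRESENTATION PROOFS

Assumption 3.1 and Condition (I) hold throughout this appendix. Put $m(p)=V(b(p);p)$ and $\mathcal N=\{(p,r):r>m(p)\}$. Define

$$L(p,r)=\{y:V(y;p)\le r\},\qquad \Sigma(p,r)=\{y:V(y;p)=r\},$$

$$\Phi(p,r)=\operatorname{vol}L(p,r),\qquad \sigma(p,r,v)=\min_{y\in\Sigma(p,r)}v\cdot\nabla_pV(y;p).$$

For $(p,r)\in\mathcal N$, the set $\Sigma(p,r)$ is a nonempty compact $C^1$ hypersurface without boundary. All level sets are null, so $\Phi$ is continuous. It is positive exactly on $\mathcal N$. Writing $\Sigma$ locally as a graph and using a partition of unity shows that $\Phi$ is $C^1$ on $\mathcal N$, with derivative

$$\Phi'(p,r)[v,s]=\int_{\Sigma(p,r)}\frac{s-v\cdot\nabla_pV(y;p)}{|\nabla_yV(y;p)|}\,dS(y) \tag{8}$$

in direction $(v,s)$. For $d=1$, $dS$ is counting measure.

### A.1 Values and level sets

**Lemma A.1** (Envelope inequality). *The value $u$ of a first-order truthful rule is locally Lipschitz. Along a $C^1$ path $p(t)$, at almost every time with $u(p)>m(p)$,*

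$$\tfrac{d}{dt}u(p)\ge\sigma(p,u(p),\dot p). \tag{9}$$

*Proof.* By (4), $u$ is locally bounded above, so coercivity makes $y(\cdot)$ locally bounded. On a small ball, all the functions $V(y(q);\cdot)$ thus share a Lipschitz constant $C$. The two envy bounds give $\limsup_{p\to q}|u(p)-u(q)|/|p-q|\le C$ at every point $q$ of the ball. Hence $u$ is $C$-Lipschitz there. Wherever $u(p(t))$ is differentiable, applying (4) in both time directions shows that its derivative equals $\xi(p)\cdot\dot p$. This gives (9). □

**Lemma A.2** (Shrinking directions). *The function $\sigma$ is continuous on $\mathcal N\times\mathbb R^d$. For each compact $\Gamma\subset\mathcal N$, there are $\delta,\Lambda,c>0$ such that the following hold at every $(p,r)\in\Gamma$.*

- *(a) If $|r'-r|\le\delta$, then $r'>m(p)$, and the Hausdorff distance between $\Sigma(p,r)$ and $\Sigma(p,r')$ is at most $\Lambda|r-r'|$. Also $|\sigma(p,r,v)-\sigma(p,r',v)|\le\Lambda|r-r'|$ for $|v|\le1$.*
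- *(b) For each $y\in\Sigma(p,r)$, some unit vector $v$ satisfies*

$$v\cdot\nabla_pV(y;p)=\sigma(p,r,v),\qquad \Phi'(p,r)[v,\sigma(p,r,v)]<-c.$$

Interpretation: the type can move so that the set of plans it prefers to $y$ loses volume and, to first order, gains no new plans.

*Proof.* Choose $\delta>0$ with $r-\delta>m(p)$ on $\Gamma$. The pairs $(y,p)$ on the level sets in (a) form a compact set on which $\nabla_yV\ne0$. The flows of $\pm\nabla_yV/|\nabla_yV|^2$ change the cost at unit rate and have bounded speed there. This proves the distance bound, and Lipschitz continuity of $\nabla_pV$ gives the bound on $\sigma$.

If $(p',r')\to(p,r)$, then points of either level set satisfy the equation of the other up to a uniform $o(1)$ error. The distance bound gives Hausdorff convergence of the level sets. Thus $\sigma$ is continuous.

By (I), the map $y\mapsto\nabla_pV(y;p)$ is injective on $\Sigma(p,r)$, and each image point is an extreme point of the compact convex hull of the image. A supporting hyperplane supplies a unit vector satisfying the equality in (b).

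The image lies in no hyperplane. For $d\ge2$, invariance of domain prevents a compact $(d-1)$-manifold without boundary from embedding in $\mathbb R^{d-1}$. For $d=1$, the image has two points. Hence, for every unit $v$, the integrand in (8) with $s=\sigma(p,r,v)$ is continuous, nonpositive, and somewhere negative. Compactness of $\Gamma$ and the unit sphere gives $c$. □

Now fix a first-order truthful rule. The set $Z=b(\{p:u(p)=m(p)\})$ is closed, because $u-m$ is continuous and $b$ is a homeomorphism onto $\mathbb R^d$.

### A.2 No type envies a plan in the menu

**Lemma A.3.** *For all $z\in Z$ and $x\in\mathcal P$, $u(x)\le V(z;x)$.*

*Proof.* Let $z=b(p_0)$ with $u(p_0)=m(p_0)$, and suppose that $V(z;x)<R:=u(x)$. We construct a continuous family of paths from $x$ along which $u>m$, and show that one of them ends at $p_0$.

*Constants.* Since $u(x)>m(x)$, we have $x\ne p_0$ and so $z\ne b(x)$. Choose a closed ball $B$ of radius $\rho>0$ about $z$ on which $m(x)<V(\cdot;x)<R$. The set $P=b^{-1}(L(x,R))$ is compact. The function $\Psi(a,p)=\Phi(p,V(a;p))$ is continuous and vanishes exactly when $a=b(p)$. We can therefore choose $\eta>0$ such that, for all $a\in B$ and $p\in P$,

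$$\Psi(a,x)>\eta,\qquad\text{and}\qquad \Psi(a,p)\le\eta\ \Longrightarrow\ |a-b(p)|\le\rho. \tag{10}$$

The set $\Gamma=\{(p,r):p\in P,\ \eta\le\Phi(p,r)\le\Phi(x,R)\}$ is a compact subset of $\mathcal N$, since $\Phi(p,r)\to\infty$ uniformly on $P$ as $r\to\infty$. Take $\delta,\Lambda,c$ from Lemma A.2. Put $T=\Phi(x,R)/c$, and choose $\varepsilon>0$ with $\varepsilon Te^{\Lambda T}<\delta$.

*Paths.* Let $A=\{(a,p)\in B\times P:(p,V(a;p))\in\Gamma\}$. By Lemma A.2, each point of this compact set has a neighborhood on which one fixed unit vector $v$ satisfies

$$v\cdot\nabla_pV(a;p)<\sigma(p,V(a;p),v)+\varepsilon,\qquad v\cdot\nabla_p\Psi(a,p)<-c. \tag{11}$$

Both inequalities are preserved by convex combinations of vectors, because $\sigma$ is concave in $v$. A partition of unity gives a smooth, compactly supported field $v(a,p)$ on $\mathbb R^d\times\mathcal P$, with $|v|\le1$, that satisfies (11) on $A$.

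For $a\in B$, solve $\dot p=v(a,p)$ with $p(0)=x$. Stop at the first time $t_a$ at which

$$\Psi(a,p)=\eta\qquad\text{or}\qquad V(b(p);x)=R.$$

Initially $\eta<\Psi<\Phi(x,R)$ and $V(b(p);x)<R$. While $(a,p)\in A$, the function $\Psi$ decreases at rate greater than $c$. Thus $(a,p(t))$ stays in $A$ on $[0,t_a]$, and $t_a\le T$.

*Comparison.* Let $\tilde u$ be the value of any first-order truthful rule with $\tilde u(x)=R$. Put $e(t)=V(a;p(t))-\tilde u(p(t))$, so that $e(0)<0$. At almost every time with $0<e<\delta$, the bounds (9) and (11) and Lemma A.2(a) give $\dot e\le\varepsilon+\Lambda e$. By Grönwall's inequality and the choice of $\varepsilon$, $e$ cannot climb from $0$ to $\delta$ within time $T$. Hence

$$\tilde u(p(t))>V(a;p(t))-\delta>m(p(t))\qquad\text{on }[0,t_a]. \tag{12}$$

The second stopping condition never occurs. If it did, the constant rule with plan $b(p(t_a))$ would have value $R$ at $x$ and value $m(p(t_a))$ at $p(t_a)$, contrary to (12).

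*Fixed point.* Every path therefore stops when $\Psi$ crosses $\eta$ at nonzero speed. Continuous dependence of solutions on $a$ makes $t_a$ and the endpoint $\pi(a)=p(t_a)$ continuous. By (10), the map $a\mapsto z+a-b(\pi(a))$ sends $B$ into itself. Brouwer's theorem gives $a$ with $b(\pi(a))=z$, that is, $\pi(a)=p_0$. Applying (12) to $u$ gives $u(p_0)>m(p_0)$, a contradiction. □

### A.3 The menu attains every type's value

**Lemma A.4.** *For every $q$, some $z\in Z$ satisfies $V(z;q)\le u(q)$.*

*Proof.* Write $L_p=L(p,u(p))$, and for $n\ge1$ define

$$\chi(p)=\max_{a\in L_p}\operatorname{dist}(a,L_q),\qquad F_n(p)=\Phi(p,u(p))+n\chi(p).$$

We first check that $\chi$ is lower semicontinuous. Always $\chi(p)\ge\operatorname{dist}(b(p),L_q)$, with equality if $u(p)=m(p)$, which settles that case. If $u(p)>m(p)$, then $L_p$ is the closure of $\{a:V(a;p)<u(p)\}$, and each point of the latter set belongs to $L_{p'}$ for all $p'$ near $p$. This settles the other case. The lower bound on $\chi$ also makes the sublevel sets of $F_n$ compact, so $F_n$ has a minimizer $p$.

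Suppose that $u(p)>m(p)$. Apply Lemma A.2(b) to $y(p)$, and write $s=\sigma(p,u(p),v)=v\cdot\xi(p)$ and $p_t=p+tv$. By (4), $u(p_t)\le u(p)+ts+o(t)$ as $t\downarrow0$. Since $\Phi$ increases in $r$,

$$\Phi(p_t,u(p_t))\le\Phi(p,u(p))-ct+o(t). \tag{13}$$

The sets $L_{p_t}$ are uniformly bounded. Uniformly over $a\in L_{p_t}$,

$$V(a;p)\le u(p)+t\,[s-v\cdot\nabla_pV(a;p)]+o(t). \tag{14}$$

If $a\notin L_p$, this gives $0<V(a;p)-u(p)\le O(t)$. Lemma A.2(a) then yields

$$v\cdot\nabla_pV(a;p)\ge\sigma(p,V(a;p),v)\ge s-O(t).$$

Substituting in (14) gives $V(a;p)-u(p)\le o(t)$, so $\operatorname{dist}(a,L_p)=o(t)$ uniformly, again by Lemma A.2(a). Thus $\chi(p_t)\le\chi(p)+o(t)$. Together with (13), this contradicts minimality.

The minimizer therefore has $u(p)=m(p)$. The plan $z_n=b(p)$ lies in $Z$, and

$$n\operatorname{dist}(z_n,L_q)\le F_n(q)=\Phi(q,u(q)).$$

Since $L_q$ is compact and $Z$ is closed, a limit point of $(z_n)$ lies in $Z\cap L_q$. □

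Lemmas A.1, A.3, and A.4 prove Proposition 4.2.

## B DOMINATION AND STABILITY PROOFS

### B.1 Proof of Theorem 5.1

Under (T°), taking $\tau=q$ in (6) gives $\gamma^\star=0$. For the other claims, subtract the common function of the type so that each $V(y;\cdot)$ is affine. Let $R=\operatorname{diam}\mathcal P$, and fix a finite $\gamma\ge\gamma^\star$.

For types $a,a'$ with midpoint $c$, define

$$\delta(a,a')=\tfrac12u(a)+\tfrac12u(a')-u(c).$$

This is the average of $\operatorname{env}(a,c)$ and $\operatorname{env}(a',c)$. By (2),

$$\delta(a,a')\le\alpha\,\omega(\|a-a'\|/2). \tag{15}$$

*Shrinking a segment.* Fix $\gamma'>\gamma$. Choose $\tau\in\mathcal P$ with $V(y(c);\tau)\le V(y(p);\tau)+\gamma'$ for all $p$. For $0<t<1$, write $x_t=(1-t)x+t\tau$. Affinity and (2) give

$$u(c_t)\le(1-t)u(c)+tV(y(c);\tau)+\alpha\omega(tR).$$

For $x\in\{a,a'\}$, they also give

$$\begin{aligned}u(x_t)&=(1-t)V(y(x_t);x)+tV(y(x_t);\tau)\\&\ge(1-t)u(x)-\alpha\omega(tR)+tV(y(c);\tau)-t\gamma'.\end{aligned}$$

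Combining these bounds,

$$\delta(a_t,a'_t)+\gamma'\ge(1-t)\,[\delta(a,a')+\gamma']-2\alpha\omega(tR).$$

Fix $\theta\in(0,1)$. Repeat this step $n$ times with $t=1-\theta^{1/n}$, choosing a new $\tau$ each time. The final segment has length $\theta\|a-a'\|$. The accumulated error is at most $2n\alpha\omega(tR)$, which tends to zero because $nt\le\ln(1/\theta)$. Apply (15) to the final segment, and let $n\to\infty$ and $\gamma'\downarrow\gamma$. This gives

$$\delta(a,a')\le\frac{\gamma+\alpha\,\omega(\theta\|a-a'\|/2)}{\theta}. \tag{16}$$

*Summing over scales.* Put $\ell=\|p-q\|$ and $p_k=q+2^{-k}(p-q)$. The function $\operatorname{env}(\cdot,q)$ differs from $u$ by an affine function and vanishes at $q$. Hence, for every $n\ge0$,

$$\operatorname{env}(p,q)=2^n\operatorname{env}(p_n,q)+\sum_{k=0}^{n-1}2^{k+1}\delta(q,p_k). \tag{17}$$

If $\gamma^\star=0$, take $\gamma=0$ and let $\theta\downarrow0$ in (16) to obtain $\delta\le0$. Then $\operatorname{env}(p,q)\le2^n\alpha\omega(2^{-n}\ell)\to0$, which proves (T°).

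For (7), put $h=\sqrt{8\gamma/\alpha}$. If $\|a-a'\|>h$, taking $\theta=h/\|a-a'\|$ in (16) gives $\delta(a,a')\le\|a-a'\|\sqrt{\alpha\gamma/2}$. Use (17) with $n=\lceil\log_2(\ell/h)\rceil_+$. Each of the $n$ summands is at most $\ell\sqrt{2\alpha\gamma}$. The first term is at most $\alpha\ell h/2=\ell\sqrt{2\alpha\gamma}$. □

### B.2 Proof of Proposition 5.2

The construction adapts the function $t\ln|t|$, the classical example showing that a dyadic sum of second differences can cost a logarithm (Zygmund, 1945). Put $h=\sqrt{10\gamma/\alpha}$ and $\kappa=\alpha h/5$, and define

$$f(p)=\frac\kappa2\,p_2\ln\frac{p_2^2+h^2}{|p|^2+h^2}.$$

Let report $q$ lead to a single plan whose cost is $V(y(q);p)=f(q)+\nabla f(q)\cdot(p-q)$. This is affine on the simplex, so it is an expected loss on three outcomes. The value of the rule is $f$.

For $F(p)=\frac12p_2\ln\nu$, where $\nu=|p|^2+h^2$, we have

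$$\nabla^2F=\frac{e_2p^\top+pe_2^\top+p_2I}{\nu}-\frac{2p_2\,pp^\top}{\nu^2},\qquad \|\nabla^2F\|\le\frac{5|p|}{\nu}\le\frac5{2h}.$$

Since $f(p)=\kappa[F(0,p_2)-F(p)]$, it follows that $\|\nabla^2f\|\le5\kappa/h=\alpha$. Taylor's theorem gives (2), so the protocol is truthful.

At type $\tau=0$, every executed plan has cost

$$V(y(q);0)=\kappa h^2q_2\left(\frac1{q_2^2+h^2}-\frac1{|q|^2+h^2}\right)\in[0,\kappa h/2].$$

Therefore $\gamma^\star\le\kappa h/2=\gamma$. Finally, take $p=(0,1)$ and $q=(1,0)$. Then $f(p)=f(q)=\partial_1f(q)=0$, and

$$\operatorname{env}(p,q)=-\partial_2f(q)=\frac\kappa2\ln(1+h^{-2})\ge\sqrt{\alpha\gamma/10}\,\ln\frac{\alpha}{10\gamma}.\qquad\square$$
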